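# What a Penalized Gaussian/Uniform Mixture Likelihood Estimates When the Noise Is Not Uniform

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimation is studied for mixtures of a fixed number of Gaussians, with covariance eigenvalues in a fixed range, and any number of uniform noise components. The data are grouped on a fine grid and every jump of the noise density is penalized. In one dimension the penalty may be that of the BIC. In every dimension, and for every bounded density $f$ that is positive and continuously differentiable outside a closed null set, the Gaussian part of the estimator is shown to approach the Gaussian mixtures $g\le f$ that maximize

$$\int\left(\|\nabla f\|_1^{2/3}-\|\nabla(f-g)\|_1^{2/3}\right)f^{-1/3}.$$

Because the exponent is below one, non-uniform noise need not cause any asymptotic bias. A condition for consistency under adversarial outliers in an unknown compact region is given and shown to be sharp up to ties. For noise of bounded support that is locally constant outside the region, the condition holds at every proportion of outliers if the region is small enough, or if the noise on it is dense enough. In one dimension, with a slightly heavier penalty and compactly supported noise made of analytic pieces separated by jumps, the estimator is asymptotically equivalent to an oracle estimator whenever the true Gaussian part is the only maximizer.

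**Keywords:** model-based clustering, noise component, robustness, misspecification, BIC, asymptotic efficiency

## 1 Introduction

A uniform component is added to a Gaussian mixture in order to protect the estimated clusters from observations that belong to none of them (Banfield and Raftery (1993)). There is rarely a reason to believe that such observations are uniformly distributed. The question behind this paper is whether uniform components can nevertheless deliver the right Gaussians.

Coretto and Hennig (2011) showed that the original proposal, which spreads the noise over the range of the data, is inconsistent even for uniform noise. They proved consistency of maximum likelihood (ML) for univariate mixtures with a known number $q$ of uniform components, assuming that the model is true. They left open the multivariate case and the estimation of the number of components, and they observed that two extreme outliers break the estimator with $q=1$.

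Other approaches give up the proper likelihood, through an improper constant density (Hennig (2004), Coretto and Hennig (2017)) or through trimming (García-Escudero et al. (2008)). They are consistent for the population optimizers of their own criteria, which need not be the generating parameters when noise overlaps the clusters. Estimators for unrestricted adversarial contamination (Bakshi et al. (2022)) have an error that depends on the contaminated fraction and does not vanish with the sample size.

Here we keep the Gaussian/uniform model and let the data choose $q$. Uniform components alone approximate every density $f$, so the limiting likelihood is the same for every Gaussian part $g\le f$, including $g=0$. We show that a lower-order term makes a definite choice among them, and we compute this term. Throughout, the number of Gaussians is fixed, their covariance eigenvalues are bounded above and below, and the likelihood is that of data grouped at the usual histogram bin width.

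Section 2 introduces the model and the functional displayed in the abstract. Section 3 proves that the estimator approaches its maximizers, in any dimension and under regularity assumptions on $f$ only (Theorem 1).

Section 4 shows when the limit is the truth. An error of size $t$ in the Gaussians costs a multiple of $t^{2/3}$ wherever the noise is absent or constant, and this can outweigh anything that happens elsewhere. Theorem 2 gives the threshold, up to ties, for adversarial outliers in an unknown compact region. If the noise has bounded support and is locally constant outside a small enough region, there is no asymptotic bias, even when that region lies inside a cluster and the outliers form most of the data.

Section 5 returns to one dimension and to noise made of analytic pieces separated by jumps. With a penalty heavier than the BIC, and provided that the truth is the only maximizer, the estimator matches an oracle who knows where the uniform model fails (Theorem 3). Section 6 discusses limitations.

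Several ingredients have a history. Integrals of the $2/3$ power of a derivative govern optimal variable-cell histograms (Kogure (1987)). Jump penalties are studied by Boysen et al. (2009), the staircases produced by related penalties by Gobbino and Picenni (2023), and the separation of a step signal from a smooth one by Pein and Shah (2021). The condition in Theorem 2 resembles the null space conditions of sparse recovery (Gribonval and Nielsen (2007)).

The main difficulty is to compare two Gaussian parts, with the exact constant, in a region where nothing is known about the data. We do this by randomly rounding their difference to a step function, using the dither of quantization theory (Schuchman (1964)). The rounding is unbiased at every point, so no placement of outliers can exploit it to first order.

## 2 Gaussian/uniform mixtures with free noise

### 2.1 Model and basic notation

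Fix $d,k\ge1$ and $0<v_0<v_1$. A *component* is a function $e=a\varphi(\cdot;\mu,\Sigma)$, where $\varphi$ is the Gaussian density on $\mathbb R^d$, $a\ge0$, and the eigenvalues of $\Sigma$ lie in $[v_0,v_1]$. Let $\mathcal G$ be the set of sums $g=g_\theta$ of $k$ components, where $\theta$ collects weights, means and covariances. We say that $g$ is *of order $k$* if its weights are positive and its pairs $(\mu_j,\Sigma_j)$ are distinct.

Partition $\mathbb R^d$ into a grid of half-open cubes of side $w$, called *cells*. Let $\mathcal U$ be the set of nonnegative functions with bounded support that are constant on cells. These are weighted sums of finitely many uniform densities. For $s\in\mathcal U$, let $J(s)$ be the number of cell faces across which $s$ jumps. The model consists of the densities $g+s$ with $g\in\mathcal G$ and $s\in\mathcal U$.

A probability density $f$ is *regular* if it is bounded, and is positive and continuously differentiable on an open set $\Omega$ whose complement is a null set. We write $\|\cdot\|$ for the $\ell_1$ norm, $\bar u$ for the function obtained by averaging $u$ over each cell, and $c,C$ for positive constants that may change from line to line. Define

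$$E_A(u;F)=\int_A\|\nabla u\|^{2/3}F^{-1/3},\qquad V(e)=E_{\mathbb R^d}(e;e),\quad V(0)=0.$$

The integrand of $V(e)$ is at most $Ca^{1/3}\exp(-c|x-\mu|^2)$, so $V(e)\le Ca^{1/3}$.

### 2.2 Identifiability

**Lemma 1.** *Let $g_0=g_{\theta_0}$ be of order $k$.*

*(a) Every representation of $g_0$ by at most $k$ components is a relabelling of $\theta_0$.*

*(b) If $\theta_0\ne\theta_n\to\theta_0$, then along a subsequence $(g_{\theta_n}-g_0)/|\theta_n-\theta_0|$ converges uniformly, together with its gradient, to a function that is constant on no ball.*

*Proof.* A nonempty sum $\sum_jp_j\varphi(\cdot;\mu_j,\Sigma_j)$ with nonzero polynomials $p_j$ and distinct $(\mu_j,\Sigma_j)$ is not identically zero. Indeed, on a generic line through the origin the polynomials stay nonzero and the exponents differ by nonconstant polynomials, so one term dominates at infinity. This gives (a).

The limit in (b) is a directional derivative of $g_\theta$. It is a sum of this kind because the weights are positive. Being nonzero, analytic and integrable, it is constant on no ball. ■

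For a general density the split into clusters and noise is not identifiable, and a rule is needed to select one. For regular $f$ put $\mathcal G_f=\{g\in\mathcal G:g\le f\text{ a.e.}\}$ and

$$D_f(g)=\int\left(\|\nabla f\|^{2/3}-\|\nabla(f-g)\|^{2/3}\right)f^{-1/3},\qquad g\in\mathcal G_f. \tag{1}$$

Let $\mathcal M(f)$ be the set of maximizers of $D_f$.

**Lemma 2.** *$D_f$ is finite, and $\mathcal M(f)$ is nonempty and compact in $L^1$. If $f=g_0+h$ with $g_0\in\mathcal G$, $h\ge0$ and $\nabla h=0$ a.e., then $\mathcal M(f)=\{g_0\}$.*

*Proof.* For $g=\sum e_j$ and $g'=\sum e_j'$ in $\mathcal G_f$, subadditivity of $t^{2/3}$ gives

$$|D_f(g)-D_f(g')|\le\sum_jE_{\mathbb R^d}(e_j-e_j';e_j\vee e_j').$$

With $g'=0$ this shows finiteness. Since $f$ is integrable, every sequence in $\mathcal G_f$ has a subsequence along which each component either converges with positive weight or has weight tending to zero. The subsequence converges in $L^1$ to a member of $\mathcal G_f$. The values of $D_f$ converge as well, by dominated convergence and $V(e)\le Ca^{1/3}$.

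In the last case of the lemma, $D_f(g_0)-D_f(g)=E_{\mathbb R^d}(g-g_0;f)>0$ for $g\ne g_0$. ■

## 3 Maximum likelihood estimation

### 3.1 Existence

Suppose that $N_Q$ of $N$ observations fall in the cell $Q$. The estimator $(\hat g,\hat s)$ is any maximizer of

$$\sum_QN_Q\log\int_Q(g+s)-\alpha J(s),\qquad g\in\mathcal G,\quad s\in\mathcal U,\quad\int(g+s)=1. \tag{2}$$

We assume throughout that $w$ and $\alpha$ are nonrandom, with

$$w\asymp N^{-1/(d+2)},\qquad c(\log N)^d\le\alpha\le N^{o(1)}. \tag{3}$$

For $d=1$ the choice $\alpha=\log N$ is the BIC, which charges $\frac12\log N$ for the location and for the size of each jump.

A maximizer exists. The mass constraint can be relaxed to $\int(g+s)\le1$. Setting $s$ to zero outside a box of cells containing the data does not increase $J(s)$, because a row of cells that leaves the box with $s>0$ must contain a jump further out. Only finitely many bounded levels then remain, and $J$ is lower semicontinuous in them. Along a maximizing sequence, a component whose mean diverges can be replaced by zero in the limit.

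### 3.2 Asymptotic analysis

We allow for outliers from the start. The data consist of:

- $n$ i.i.d. observations $X_1,\dots,X_n$ from a regular density $f$;
- at most $\varepsilon n$ outliers in a compact set $S$ with null boundary;
- at most $\varepsilon'n$ *gross outliers* outside a ball about the origin of radius $r_n\to\infty$.

Here $\varepsilon,\varepsilon'\in[0,\infty)$ and $N$ is nonrandom. The positions of the outliers are arbitrary and may depend on the $X_i$. Put $\Omega_0=\Omega\setminus S$. To express the estimate on the scale of $f$, let $(g_n,s_n)=(N/n)(\hat g,\hat s)$ and $u_n=\bar g_n+s_n$.

Let $y=N_Q/(nw^d)$ on $Q$, and define $y^\circ\le y$ in the same way from the $X_i$ alone. Put

$$\rho(y,u)=y\log(y/u)-y+u,\qquad\beta=\frac{\alpha}{nw^{d-1}}\asymp\alpha w^3,\qquad\kappa=\frac{2d\beta}{w}\asymp\alpha w^2.$$

Recall that $(\sqrt y-\sqrt u)^2\le\rho(y,u)\le(y-u)^2/u$. Let $\operatorname{Per}(s)=w^{d-1}J(s)$ be the area of the jump set of $s$, and let $\operatorname{Per}(s;A)$ be the area of its part in the interior of $A$. Optimizing over a common factor of $g$ and $s$ shows that $(g_n,s_n)$ minimizes

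$$M(g,s)=\int\rho(y,\bar g+s)+\beta\operatorname{Per}(s) \tag{4}$$

over $\mathcal G\times\mathcal U$, with no mass constraint. The choice of $g$ will be made at the scale $\beta^{2/3}\asymp\alpha^{2/3}w^2$.

**Lemma 3.** *(a) With probability tending to one, $|y^\circ-\bar f|\le Cw(\bar f\log n)^{1/2}$ on every cell with $\bar f\ge w^{3/2}$.*

*(b) For every $g^*\in\mathcal G_f$ and every bounded set $A$,*

$$\int_{\{y^\circ<\bar g^*\}}\rho(y^\circ,\bar g^*)+\int_A\rho(y^\circ,\bar f)+\int_A(y^\circ-\bar f)^2=o_P(\beta^{2/3}).$$

*Proof.* Part (a) concerns $O(n)$ cells with expected counts at least $cw^{-1/2}$, so it follows from Bernstein's inequality.

For each cell, $\mathrm E\int_Q(y^\circ-\bar f)^2/\bar f\le1/n$. Hence the last two integrals in (b) have expectation $O(w^2)$. Where $y^\circ<\bar g^*\le\bar f$ we have $\rho(y^\circ,\bar g^*)\le\min\{\rho(y^\circ,\bar f),\bar g^*\}$. Use the first bound within distance $C\sqrt{\log n}$ of the origin and the second beyond. The first integral then has expectation $O(w^2(\log n)^{d/2})$, which is $o(\beta^{2/3})$ by (3). ■

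**Lemma 4.** *For all data, $|\sqrt{u_n}-\sqrt{y\vee\bar g_n}|\le\sqrt\kappa$ and $y\le e^{2d\alpha+1}u_n$.*

*Proof.* Put $u^+=y\vee\bar g_n$. Changing $s_n$ on one cell so that the fit becomes $u^+$ creates at most $2d$ jumps. Therefore

$$\rho(u^+,u_n)\le\rho(y,u_n)-\rho(y,u^+)\le\kappa,$$

which gives the first claim. If $u_n<y$, then $u^+=y\ge1/(nw^d)$, so $\log(y/u_n)-1\le\kappa/y\le2d\alpha$. ■

Let $c_*=(9/32)^{1/3}$. The next lemma bounds the cost of a staircase from below.

**Lemma 5.** *Let $T$ be a finite union of closed cubes, let $F$ be positive and continuous on $T$, and let $h_n\to h$ in $C^1$ near $T$. If $0<b_n\to0$ and each $\tilde s_n$ is constant on cells, then*

$$\liminf b_n^{-2/3}\left\{\int_T\frac{(h_n-\tilde s_n)^2}{2F}+b_n\operatorname{Per}(\tilde s_n;T)\right\}\ge c_*E_T(h;F).$$

*Proof.* Let $B\subset T$ be a ball and $\sigma\in\{-1,1\}^d$. Suppose that $F\le F_B$ and $\sigma\cdot\nabla h_n\ge p>0$ on $B$. Consider a line $z+t\sigma$ that meets $B$ in a $t$-interval of length $l$, on which $\tilde s_n$ has $j$ jumps.

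A function with slope at least $p$ has squared $L^2$ distance at least $p^2l_1^3/12$ from the constants on an interval of length $l_1$. By convexity, the line therefore contributes at least

$$\frac{p^2l^3}{24F_B(j+1)^2}+b_nj\ \ge\ c_*b_n^{2/3}p^{2/3}F_B^{-1/3}l-b_n.$$

Integrate over lines, with the measure whose product with $dt$ is Lebesgue measure. Since $|\sigma\cdot\nu|=1$ for every face normal $\nu$, the integral of $j$ is $\operatorname{Per}(\tilde s_n;B)$. Thus $B$ contributes at least $c_*p^{2/3}F_B^{-1/3}|B|$ to the lower limit.

On a small ball around a point $x$ with $\nabla h(x)\ne0$, take for $\sigma$ the signs of $\nabla h(x)$. Then $p$ and $F_B$ can be taken close to $\|\nabla h(x)\|$ and $F(x)$. Finitely many disjoint balls of this kind cover all but an arbitrarily small part of $T\cap\{\nabla h\ne0\}$. ■

The rest of the argument is deterministic. Fix $g^*\in\mathcal G_f$. Every subsequence has a further subsequence along which the conclusions of Lemma 3 hold almost surely, for all bounded $A$. Fix such a subsequence, such an outcome, and any outliers. Then $y^\circ\to f$ locally uniformly on $\Omega$, and in $L^1$ by Scheffé's lemma.

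The weights of $g_n$ are bounded. After passing to a subsequence, all weights and covariances converge, and each mean converges or tends to infinity. Let $g$ be the sum of the limits of the convergent components. Let $e_1,\dots,e_r$ be the limits of the others after recentring at zero. To prove convergence in probability, uniformly over the outliers, it suffices to identify all possible limits $(g,e_1,\dots,e_r)$.

Group the cells into cubic *blocks* with side of order $w^{1/2}$. For a finite union $T\subset\Omega_0$ of closed cubes, let $T_n$ be the union of the blocks whose closures meet $T$.

**Lemma 6.** *For every such $T$,*

$$\limsup\beta^{-2/3}\left\{\int_{T_n}\rho(y,u_n)+\beta\operatorname{Per}(s_n;T_n)\right\}\le c_*\Big\{E_T(f-g^*;f)+E_{T^c}(g-g^*;f\vee g)+\sum_jV(e_j)\Big\}.$$

*The right-hand side is finite.*

*Proof.* We construct a competitor $(g^*,s^*)$ whose fit imitates $\bar f$ on $T_n$ and $u_n$ elsewhere.

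*Part A: the blocks.* For large $n$, the set $T_n$ lies in a fixed compact subset of $\Omega_0$ and contains no outlier. Call a block *active* if it is within distance $\alpha$ of one of the $2k$ means of $g_n$ and $g^*$. The active blocks have total volume $O(\alpha^d)$ and eventually include those of $T_n$.

Put $G=g_n+g^*$. An active block outside $T_n$ is *high* if $G\ge w^{5/4}$ somewhere on it, and *low* otherwise. Every component of $G$ satisfies $\|\nabla e\|\le Ce\log n+n^{-10}$. Hence $G$ is constant up to a factor $1+o(1)$ on each high block, and

$$\|\nabla(g_n-g^*)\|\le C(G\vee w^{5/4})\log n. \tag{5}$$

Define

$$(u,s',\Delta,F)=\begin{cases}(\bar f,\ 0,\ f-g^*,\ \bar f)&\text{on }T_n,\\(u_n,\ s_n,\ g_n-g^*,\ \bar f\vee\bar g_n)&\text{elsewhere.}\end{cases}$$

Then $u=\bar g^*+s'+\bar\Delta$ and $F\le C$. On high blocks $F\ge\bar G/2\ge w^{5/4}/3$, which is of larger order than $\kappa$. Lemmas 3(a) and 4 therefore give, uniformly on $T_n$ and on the high blocks,

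$$u\ge(1-o(1))F,\qquad y\le(1+o(1))u. \tag{6}$$

*Part B: random rounding.* For $\tau>0$ and $\zeta$ uniform on $[0,1]$, put

$$R(v)=\tau\left(\lfloor v/\tau+\zeta\rfloor-\zeta+\tfrac12\right).$$

For every $v$, the error $R(v)-v$ is uniform on $[-\tau/2,\tau/2]$. Moreover $\Pr\{R(v)\ne R(v')\}\le|v-v'|/\tau$.

For a block $B$, let $L_B=\int_B\|\nabla\Delta\|$ and $A_B=\int_B1/F$. The absolute differences of $\bar\Delta$ between adjacent cells in $B$ sum to at most $w^{1-d}L_B$. Thus

$$\mathrm E_\zeta\operatorname{Per}(R(\bar\Delta);B)\le L_B/\tau. \tag{7}$$

On a high block, or a block of $T_n$, choose $\tau=(12\beta L_B/A_B)^{1/3}$. If $L_B=0$, let $R$ be the identity. By (5), $\tau^3/F^3\le C\beta w^{-5/2}\log n\to0$ on high blocks, and clearly $\tau/F\to0$ on $T_n$. With $\xi=R(\bar\Delta)-\bar\Delta$, it follows from (6) that

$$\rho(y,u+\xi)-\rho(y,u)\le\xi\left(1-\frac yu\right)+(1+o(1))\frac{\xi^2}{2F}.$$

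The first term has expectation zero, whatever the data. The expected increase of $\int_B\rho$, together with the penalty for the jumps of $R(\bar\Delta)$, is therefore at most

$$(1+o(1))\left(\frac{\tau^2A_B}{24}+\frac{\beta L_B}{\tau}\right)=(1+o(1))\,c_*\beta^{2/3}L_B^{2/3}A_B^{1/3}. \tag{8}$$

*Part C: the remaining costs.* On low blocks take $\tau=w^{17/8}$ and replace $R$ by $R+\tau/2$. Then $0\le\xi\le\tau$, so $\rho$ increases by at most $\tau$. By (5) and (7), the total expected cost on low blocks is at most $w^{17/8}n^{o(1)}=o(\beta^{2/3})$.

Define $s^*=(s'+R(\bar\Delta))_+$ on active blocks and $s^*=s_n$ elsewhere. Three further costs have to be counted.

First, the boundaries of the active blocks cost $O(\beta\alpha^dw^{-1/2})=o(\beta^{2/3})$.

Second, on inactive blocks $g_n$ is replaced by $g^*$. There, both functions and their integrals are at most $Ce^{-c\alpha^2}$. By Lemma 4, $\bar g_n/u_n\le Cne^{2d\alpha-c\alpha^2}$ on occupied inactive cells. The cost is $o(1/n)$.

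Third, taking the positive part creates no jumps, but it may raise the fit from $u+\xi$ to $\bar g^*$. Where $y\ge\bar g^*$ this decreases $\rho$. Where $y<\bar g^*$ the new value of $\rho$ is at most $\rho(y^\circ,\bar g^*)$. By Lemma 3(b) the cost is $o(\beta^{2/3})$.

Now use $M(g_n,s_n)\le\mathrm E_\zeta M(g^*,s^*)$ and $\int_{T_n}\rho(y,\bar f)=o(\beta^{2/3})$. The contributions of $u_n$ and $s_n$ outside $T_n$ cancel. The left-hand side in the lemma is therefore at most $c_*\limsup\int\psi_n$. Here

$$\psi_n=(L_B/|B|)^{2/3}(A_B/|B|)^{1/3}$$

on the blocks treated in (8), and $\psi_n=0$ elsewhere.

*Part D: passage to the limit.* The integral of $\psi_n$ over $T_n$ tends to $E_T(f-g^*;f)$. Outside $T_n$ we have $F\ge\bar e$ for every component $e$ of $G$, so

$$\psi_n\le\sum_{e\ne0}\left(\sup_B\|\nabla e\|\right)^{2/3}\left(\inf_Be\right)^{-1/3}\quad\text{on }B.$$

Each summand is at most $Ca^{1/3}\exp(-c|x-\mu|^2)$. After recentring, it converges pointwise to the integrand of $V$ for the limiting component. Hence the complement of a large fixed ball contributes at most $\sum_jV(e_j)$, plus a term that vanishes as the ball grows.

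Inside the ball $\psi_n$ is bounded. At each point of $\Omega\setminus T$ its upper limit is at most $\|\nabla(g-g^*)\|^{2/3}(f\vee g)^{-1/3}$, which is integrable by the same componentwise bound. Fatou's lemma completes the proof. ■

Call $(g,e_1,\dots,e_r)$ *feasible* if $g$ is a sum of $k-r$ components, the $e_j$ are components, and

$$g\le f\text{ on }\Omega_0,\qquad\sum_j\int e_j\le\varepsilon',\qquad\int(g-f)_++\sum_j\int e_j\le\varepsilon+\varepsilon'. \tag{9}$$

**Lemma 7.** *Every limit $(g,e_1,\dots,e_r)$ is feasible and satisfies*

$$\int_{\Omega_0}\left(\|\nabla(f-g)\|^{2/3}-\|\nabla(f-g^*)\|^{2/3}\right)f^{-1/3}\le E_S(g-g^*;f\vee g)+\sum_jV(e_j). \tag{10}$$

*Proof.* Lemma 6 gives $\int_T\rho(y,u_n)\to0$. Since $u_n\ge\bar g_n$ and $y\to f$ on $T$, we get $g\le f$ on $T$, and hence on $\Omega_0$. For a large ball $A$, Lemma 4 gives

$$\int y=\int u_n\ge\int_A(y\vee\bar g_n)+\int_{A^c}\bar g_n-o(1).$$

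Bound $y\vee\bar g_n$ below by $y$ and by $y^\circ\vee\bar g_n$ in turn. Letting $n\to\infty$ and then $A\uparrow\mathbb R^d$ gives the other two parts of (9).

By Lemma 4, $u_n\to f$ uniformly on $T$, so there $\rho(y,u_n)=(1+o(1))(y-u_n)^2/(2f)$. By Lemma 3(b) and $w=o(\beta^{1/3})$, the functions $y-u_n$ and $f-g_n-s_n$ differ by $o(\beta^{1/3})$ in $L^2(T)$. Combining Lemma 5, for $h_n=f-g_n$ and $b_n=\beta$, with Lemma 6 yields

$$E_T(f-g;f)-E_T(f-g^*;f)\le E_{T^c}(g-g^*;f\vee g)+\sum_jV(e_j).$$

Let $T\uparrow\Omega_0$. The integrands on both sides are dominated by $\|\nabla(g-g^*)\|^{2/3}(f\vee g)^{-1/3}$, and (10) follows. ■

**Theorem 1.** *Let the data be i.i.d. from a regular density $f$ on $\mathbb R^d$, and assume (3). Then*

$$\inf_{g\in\mathcal M(f)}\int|\hat g-g|\longrightarrow0\quad\text{in probability.}$$

*Proof.* Take $S=\emptyset$, $\varepsilon=\varepsilon'=0$ and $g^*\in\mathcal M(f)$. By (9), all $e_j$ vanish and $g\in\mathcal G_f$, so $g_n\to g$ in $L^1$. Inequality (10) reads $D_f(g^*)\le D_f(g)$. ■

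## 4 Exact recovery of the Gaussian components

Suppose now that the regular density is

$$f=g_0+h,\qquad g_0\text{ of order }k,\qquad h\ge0,\qquad\nabla h=0\text{ on }\Omega\setminus S. \tag{11}$$

Outside $S$ the noise may be absent or may be a mixture of uniforms. Inside $S$ it may have any regular shape, and the outliers of Section 3.2 come on top of it. The estimator does not use $S$, $\varepsilon$ or $\varepsilon'$.

**Theorem 2.** *Assume (3) and (11).*

*(a) Suppose that every feasible $(g,e_1,\dots,e_r)$ with $g\ne g_0$ satisfies*

$$E_S(g-g_0;f\vee g)+\sum_jV(e_j)<E_{S^c}(g-g_0;f). \tag{12}$$

*Then the parameters of $g_n$ converge in probability to those of $g_0$, up to labelling and uniformly over the positions of the outliers.*

*(b) Let $\varepsilon'=0$. Suppose that some feasible $g$ with $\int(g-f)_+<\varepsilon$ satisfies the strict reverse of (12). Then there is a function $f_1\ge f$, equal to $f$ outside $S$ and with $\int(f_1-f)<\varepsilon$, for which recovery fails. For i.i.d. data from $f_1/\int f_1$, the $L^1$ distance from $\hat g$ to $g_0/\int f_1$ exceeds a positive constant with probability tending to one.*

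*Proof.* (a) Take $g^*=g_0$ in Lemma 7. By (11), the left-hand side of (10) is $E_{S^c}(g-g_0;f)$, so (12) forces $g=g_0$. By Lemma 1(a), no mean diverges and the limiting parameters are a relabelling of $\theta_0$.

(b) Take a fixed grid of mesh $\delta$. On each of its cubes, let $s_\delta$ be $\delta$ plus the supremum of $(f-g)_+$ over the cube. Put $f_1=g+s_\delta$ on $S$ and $f_1=f$ elsewhere. Then $f_1/\int f_1$ is regular, and both $g$ and $g_0$ lie below $f_1$. As $\delta\to0$, we have $f_1\to f\vee g$ boundedly and almost everywhere on $S$. For small $\delta$ it follows that $\int(f_1-f)<\varepsilon$ and

$$D_{f_1}(g)-D_{f_1}(g_0)=E_S(g-g_0;f_1)-E_{S^c}(g-g_0;f)>0.$$

The functional (1) is homogeneous in $(f,g)$. Hence $g_0/\int f_1$ lies outside the compact set $\mathcal M(f_1/\int f_1)$, and Theorem 1 applies. ■

Condition (12) can be met for every Gaussian mixture of order $k$, however much its components overlap.

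**Corollary 1.** *Let $\gamma\in\mathcal G$ be a density of order $k$ and let $K$ be compact. There is an $\eta>0$, depending only on $\gamma$, $K$, $v_0$ and $v_1$, with the following property. Suppose that (11) holds with $g_0=\pi\gamma$, that $h$ vanishes outside $K$, that $S\subset K$, and that*

$$\int_S(f/\pi)^{-1/3}\le\eta,\qquad\varepsilon'\le\eta\pi. \tag{13}$$

*Then the hypothesis of Theorem 2(a) holds for every $\varepsilon<\infty$.*

*Proof.* Divide all functions by $\pi$, which does not affect (12). Every component has at least a fixed fraction of its mass outside $K$, where a feasible $g$ satisfies $g\le\gamma$. Hence $\int g\le C$. Fix a ball $B$ disjoint from $K$ and put $m(g)=\int_B\|\nabla(g-\gamma)\|^{2/3}$.

Suppose that $m(g)\to0$ along a sequence with bounded mass. By analyticity, every subsequential local limit equals $\gamma$. By Lemma 1(a), the parameters then converge to those of $\gamma$ after relabelling. Consequently $m(g)\ge c$ whenever $g$ has fewer than $k$ nonzero components. Together with Lemma 1(b), the same argument gives

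$$\sup_x\|\nabla(g-\gamma)(x)\|^{2/3}\le Cm(g).$$

The left-hand side of (12) is therefore at most $C(\eta+\eta^{1/3})m(g)$. The right-hand side is at least $cm(g)$, and $m(g)>0$ for $g\ne\gamma$. Choose $\eta$ small. ■

**Remark 1.** The first inequality in (13) holds in two quite different situations. It holds if $\int_S\gamma^{-1/3}\le\eta$. Thus a small region, even at the centre of a cluster, may contain any fixed proportion of adversarial points without causing asymptotic bias. It also holds for $S$ of any size in $K$ if $h\ge\pi(|K|/\eta)^3$ on $S$. Dense noise gives the region little weight in (1), and the Gaussians are then determined from the rest of the space.

**Remark 2.** For $d=1$, $V(e)$ is a constant times $a^{1/3}$, whatever the variance. With $k=1$, $h=0$ and $S=\emptyset$, condition (12) reduces to $\varepsilon'<1$. Gross outliers may then form any fixed fraction of the data below one half.

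## 5 Efficiency in one dimension

Let $d=1$ and let the data be i.i.d. from $f=g_0+h$. Assume that $g_0=g_{\theta_0}$ is of order $k$, with variances in $(v_0,v_1)$, and that the noise satisfies the following condition.

**(A)** There are points $z_1<\dots<z_p$ such that $h$ vanishes outside $[z_1,z_p]$ and jumps at every $z_i$. On each $(z_i,z_{i+1})$, either $h$ is zero, or it agrees with a function that is positive and analytic on a neighbourhood of $[z_i,z_{i+1}]$.

For example, $h$ may be a finite mixture of uniform, exponential, Gaussian or Pareto densities, truncated to compact intervals with distinct endpoints.

The $z_i$ divide the line into intervals. Call such an interval *flat* if $h$ is constant on it, and let $W$ be the union of the flat intervals. An oracle who knows these intervals can censor the observations outside $W$ and maximize

$$\sum_{X_i\in W}\log(g_\theta+\lambda)(X_i)-n\int_W(g_\theta+\lambda). \tag{14}$$

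Here $\lambda\ge0$ is constant on each flat interval and zero on the unbounded ones. Optimizing over a common factor shows that this is ML estimation in the censored model. Let $\theta^{\mathrm{or}}$ be the Gaussian part of the maximizer over a small fixed neighbourhood of the true parameter.

The next lemma uses the exponential moment argument familiar from Barron and Cover (1991).

**Lemma 8.** *With probability tending to one, the following holds for all $\theta$ in a fixed neighbourhood of $\theta_0$, all intervals $I$ made of cells, and all constants $\lambda\in[0,n]$, with $\lambda=0$ if $I$ is unbounded. For $u=\bar g_\theta+\lambda$,*

$$\int_I\{\rho(y,u)-\rho(y,\bar f)\}\ge\int_I\left(\sqrt u-\sqrt{\bar f}\right)^2-\frac{C\log n}{n}.$$

*Proof.* The cells outside $[-\log n,\log n]$ have total probability $o(1/n)$, so with probability tending to one they are empty. On them the left integrand is then $u-\bar f\ge(\sqrt u-\sqrt{\bar f})^2-2\bar f$.

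Among the other cells there are $n^{O(1)}$ intervals. There is also a set of $n^{O(1)}$ functions $u'$, constant on cells, such that each $u$ satisfies $u\le u'\le u+n^{-2}$ for one of them. Apply Markov's inequality to $\prod_{X_i\in I}(u'/\bar f)^{1/2}(X_i)$ and take a union bound. This gives, simultaneously for all $I$ and $u'$,

$$\int_Iy\log(u'/\bar f)\le2\int_I\left(\sqrt{u'\bar f}-\bar f\right)+\frac{C\log n}n.$$

Since $\sqrt u\le\sqrt{u'}\le\sqrt u+1/n$, the claim follows. ■

**Theorem 3.** *In the setting of this section, assume (3), (A), $\alpha/\log n\to\infty$ and $\mathcal M(f)=\{g_0\}$. Then, after relabelling, the parameter $\hat\theta$ of $\hat g$ satisfies*

$$\hat\theta-\theta_0=O_P(n^{-1/2}),\qquad\hat\theta-\theta^{\mathrm{or}}=o_P(n^{-1/2}).$$

*If $h>0$ on every bounded flat interval, then $\hat\theta$ is asymptotically normal and efficient in the oracle's censored model.*

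*Proof.* Put $t=|\hat\theta-\theta_0|$ and $\Delta=g_n-g_0$. By Theorem 1 and Lemma 1(a), $t\to0$ in probability. Also $|\Delta|+|\Delta'|\le Ct$. Call a cell containing some $z_i$ a *boundary cell*, and let $W^\circ$ be the union of the other cells in $W$. Lemmas 3(a) and 4 give, on bounded sets,

$$|u_n-y|\le C(\sqrt\kappa+t),\qquad|s_n-h|\le C(\sqrt\kappa+t), \tag{15}$$

where the second bound holds off the boundary cells. In particular, $s_n$ is bounded away from zero on the other cells of the non-flat intervals, so small changes of it there are admissible. On bounded sets, a small change $\xi$ of the fit increases $\rho$ by at most $\xi(1-y/u_n)+C\xi^2$.

*Part A: a preliminary rate.* We argue along subsequences as in Section 3.2. Fix $\eta>0$. Choose a finite union $T$ of closed intervals inside the non-flat intervals such that $h'\ne0$ on $T$ and the remainder of those intervals has length at most $\eta$. Define a competitor $(g_0,s^*)$ as follows.

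On $W^\circ$ and the boundary cells, put $s^*=\bar h$. By Lemma 3(a), the boundary cells contribute $O(\beta)$ to (4).

On $T_n$, add to $s_n$ the mean of $\Delta$ over each maximal interval $I\subset T_n$ on which $s_n$ is constant. The fit changes by some $\xi$ with $|\xi|\le Ct|I|$. By Lemmas 6 and 3(b), both $y-u_n$ and $f-g_n-s_n$ have $L^2(T_n)$ norm $O(\beta^{1/3})$. As $|(f-g_n)'|$ is bounded below on $T_n$, it follows that $\sum|I|^3=O(\beta^{2/3})$. By the Cauchy–Schwarz inequality, the cost is $O(t\beta^{2/3})=o((\beta t)^{2/3})$.

On the remaining cells put $s^*=s_n+R(\bar\Delta)$, with $\tau=(\beta t)^{1/3}$. As in Part B of Lemma 6, the expected cost is at most $C\eta(\beta t)^{2/3}$, with $C$ independent of $\eta$.

The junctions between these regions cost at most $C_\eta\beta$. Let $H^2=\int_{W^\circ}(\sqrt{u_n}-\sqrt{\bar f})^2$, and let $J^\circ$ count the jumps of $s_n$ inside $W^\circ$. Apply Lemma 8 to each interval of constancy in $W^\circ$. Since $\log n/n=o(\beta)$, optimality of $(g_n,s_n)$ gives

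$$H^2+\tfrac12\beta J^\circ\le C_\eta\beta+(C\eta+o(1))(\beta t)^{2/3}. \tag{16}$$

Suppose that $t/\sqrt\beta\to\infty$ along a subsequence. On a compact interval to the right of $z_p$ we have $u_n-\bar f=\bar\Delta+s_n$. There $\int(\Delta-\bar\Delta)^2=O(t^2w^2)=o((\beta t)^{2/3})$. Apply Lemma 5 with $h_n=-\Delta/t$, $\tilde s_n=s_n/t$ and $b_n=\beta/t^2$, using Lemma 1(b). It shows that the left-hand side of (16) is at least $c(\beta t)^{2/3}$, with $c$ independent of $\eta$. This is a contradiction for small $\eta$.

Hence $t=O_P(\sqrt\beta)$, and (16) gives $H^2=O_P(\beta)$. We may now work on an event where $t^2+H^2\le C\beta$.

*Part B: removal of spurious jumps.* A *piece* is a maximal interval on which $s_n$ is constant. By (15) and the jumps of $h$, no piece contains both neighbours of a boundary cell. Thus every piece is a single boundary cell or, apart from boundary cells at its ends, belongs to one of the intervals defined by the $z_i$.

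In a non-flat interval, analyticity implies that the oscillation of $h$ over any subinterval $I$ is at least $c|I|^m$, for some fixed $m$. By (15), the pieces there have length at most $n^{-c}$.

The *core* of a flat interval is the union of its pieces, omitting any piece that contains a boundary cell and is shorter than $w^{3/4}$. Let $J'$ count the jumps inside the cores, and let $W'$ be the union of the cores with the boundary cells removed.

Take any admissible $(\theta,\lambda)$ within distance $\sqrt\beta$ of the true value, and form a competitor $(g_\theta,s)$. On the cores put $s=\lambda$. On each piece $I$ of a non-flat interval, put $s=s_n+(g_n-g_\theta)(x_I)$ for some $x_I\in I$. On the remaining pieces, of which there are at most $p$, put $s=s_n$. Then $J(s)\le J(s_n)-J'$. Outside $W'$, the increase of $\int\rho$ has three sources.

(i) On a remaining piece the fit changes by $O(\sqrt\beta)$. By (15), the cost is $O(w^{3/4}\sqrt{\kappa\beta})=O(\beta w^{1/4})$.

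(ii) A boundary cell in a core lies in a piece of length at least $w^{3/4}$. The bounds on $H$ and $t$ show that the level of this piece is within $C\sqrt\beta\,w^{-3/8}$ of $\lambda$. By (15), the cost on that cell is $O(\beta w^{1/8})$.

(iii) On a piece $I$ of a non-flat interval, the change of the fit has supremum and total variation at most $C\sqrt\beta|I|$. Let $I'\subset I$ be an interval made of cells. Adding $\pm(\beta/|I|)^{1/2}$ to $s_n$ on $I'$ is admissible and creates at most two jumps. Optimality therefore implies

$$\left|\int_{I'}(1-y/u_n)\right|\le C(\beta|I|)^{1/2}.$$

By summation by parts, the cost on $I$ is at most $C\beta|I|^{3/2}$. The sum over all such pieces is $O(\beta n^{-c})$.

Since $n\beta=n^{o(1)}$, all three costs are $o(1/n)$. With $\Psi(u)=\int_{W'}\{\rho(y,u)-\rho(y,\bar f)\}$, we obtain, uniformly in $(\theta,\lambda)$,

$$\Psi(u_n)+\beta J'\le\Psi(\bar g_\theta+\lambda)+o(1/n). \tag{17}$$

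At the true value the right-hand side is $o(1/n)$, while Lemma 8 gives $\Psi(u_n)\ge-C(J'+1)\log n/n$. Hence $J'=0$. So $s_n$ has a single level on each core, and this level is zero on the unbounded cores. The vector $\hat\lambda$ of levels is within $O(\sqrt\beta)$ of the truth.

*Part C: comparison with the oracle.* Let $v$ be the deviation of $(\theta,\lambda)$ from the true value, and let $\dot f$ be the gradient of $g_\theta+\lambda$ in $v$ at zero. Put

$$Z_n=\frac1n\sum_{X_i\in W}\frac{\dot f}{f}(X_i)-\int_W\dot f,\qquad\mathcal I=\int_W\frac{\dot f\dot f^\top}{f}.$$

The matrix $\mathcal I$ is positive definite. Indeed, by Lemma 1(b) applied on an unbounded flat interval, a null direction has no $\theta$-part, and then it has no $\lambda$-part either.

The gradient of $\Psi$ at $v=0$ is $-\int_{W'}(y-\bar f)\overline{\dot f}/\bar f$. By Lemma 3(a), replacing $W'$ by the nonrandom set $W^\circ$ changes it by $O_P(w^{7/4}\sqrt{\log n})=o_P(n^{-1/2})$. Moreover $\mathbf 1_{W^\circ}\overline{\dot f}/\bar f\to\mathbf 1_W\dot f/f$ in $L^2(f)$. The gradient is therefore $-Z_n+o_P(n^{-1/2})$.

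The first three parameter derivatives of $\log(\bar g_\theta+\lambda)$ are bounded by $C(1+x^6)$. By the law of large numbers, uniformly on shrinking neighbourhoods of zero,

$$\Psi(\bar g_\theta+\lambda)=-v^\top\{Z_n+o_P(n^{-1/2})\}+\tfrac12v^\top\{\mathcal I+o_P(1)\}v. \tag{18}$$

Let $v^\circ$ minimize $-v^\top Z_n+\frac12v^\top\mathcal Iv$ over the convex cone in which the levels with true value zero are nonnegative. Then $v^\circ=O_P(n^{-1/2})=o_P(\sqrt\beta)$. Using (17) with $v=0$ shows that the estimate $\hat v$ is $O_P(n^{-1/2})$. Using it with $v=v^\circ$, strong convexity gives $\hat v-v^\circ=o_P(n^{-1/2})$.

The oracle estimator is consistent by the uniform law of large numbers. Its criterion (14), centred and divided by $-n$, also has the expansion (18). Hence it too is within $o_P(n^{-1/2})$ of $v^\circ$. If all bounded flat intervals have positive levels, then $v^\circ=\mathcal I^{-1}Z_n$, and the censored model is a regular parametric model whose ML estimator is efficient. ■

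**Remark 3.** By subadditivity, $D_f(g)-D_f(g_0)\le E_S(g-g_0;f)-E_{S^c}(g-g_0;f)$ under (11). So $\mathcal M(f)=\{g_0\}$ follows from the hypothesis of Theorem 2(a), and in particular holds in both situations of Remark 1. By Lemma 2 it always holds in the model of Coretto and Hennig (2011). With a single uniform component, Theorem 3 says that the Gaussian parameters are estimated as efficiently as if $q$ and the support of the noise were known.

## 6 Conclusion

When the number of uniform components is chosen by a penalty, Gaussian/uniform ML has an explicit target for every regular density. It selects the Gaussians whose removal leaves the remainder that is cheapest to describe by steps. The target equals the generating Gaussians for a large class of non-uniform noise, and no trimming rate or noise level has to be supplied.

Some restriction on the location of the outliers is unavoidable. Gaussian/uniform mixtures with arbitrarily small Gaussian part are dense among all densities in $L^1$. No estimator that is consistent for all of them can have an $L^1$-continuous limit, and the present estimator has no protection against an adversary who may use the whole space.

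The results concern global maximizers of the grouped likelihood, with $k$ fixed and bounded eigenvalues. For $d\ge2$ the functional depends on the grid axes through the $\ell_1$ norm, and no convergence rate has been proved. With the smallest penalty in (3), the leading term exceeds the sampling error only by a logarithmic factor, so large samples may be needed.

For $d=1$ and fixed $g$, the criterion is additive over pieces, and the best $s$ can be found by dynamic programming (Jackson et al. (2005)). Such a step moves the endpoints of the uniform components, which the EM algorithm does not do after its first iteration (Coretto and Hennig (2011), Theorem 4). Global computation, the ungrouped likelihood and the choice of $k$ are not treated here.
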